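# LIMITS TO THE CONSISTENCY OF LIKELIHOOD CROSS-VALIDATED HISTOGRAMS

Claude

*Autonomous unpublished manuscript*

Chow, Geman and Wu proved that a histogram whose bin width maximizes the leave-one-out likelihood is $L_1$ consistent for bounded, compactly supported densities on the line. We ask how far compact support can be relaxed for the cubic histogram in $\mathbb R^d$. For the standard normal density, the estimator is consistent if and only if $d\le2$. When $d\ge3$ the selected bin width diverges, with exact order $(\log\log n)^{1/2}$, and the $L_1$ error tends to 2. When $d\ge6$ every nondegenerate normal density is a counterexample. More generally, for $d\ge2$, consider the positive continuous densities for which $-x\cdot\nabla\log f(x)$ is of the order of a function $\psi(|x|)$, regularly varying with positive index. We show that consistency holds throughout this class if and only if $\psi(r)\log r/r^d\to\infty$.

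**1. The problem of lone observations.** Likelihood cross-validation scores a density estimator by how well it predicts each observation from the others. The scores are multiplied, so one observation that receives density zero disqualifies a smoothing parameter, however well the rest of the sample is fitted. The method can therefore be controlled by a few points in the tails.

For a compactly supported kernel, the offending observation is one that lies far from all the others. Such a point also disqualifies a histogram, and this is the familiar reason why both estimators fail for heavy-tailed densities. One might expect that normal tails are light enough to remove the difficulty.

A histogram, however, assigns zero to any observation that is alone in its cell, even if it has close neighbors across the cell boundary. In several dimensions there are many cells along the edge of the sample, and a single bin width must avoid this accident in all of them at once. We will show that this can be impossible for normal data, and will find the rate of tail decay that makes it possible.

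**2. Likelihood cross-validation of histograms.** Let $x_1,x_2,\dots$ be a random sample from a distribution $\mu$ on $\mathbb R^d$ with density $f$. For $\lambda>0$, the grid with bin width $h=1/\lambda$ consists of the cells
$$C_{k,\lambda}=h\,(k+[0,1)^d),\qquad k\in\mathbb Z^d.$$
If $\nu_k$ of the first $n$ observations lie in $C_{k,\lambda}$, the histogram $f_{\lambda,n}$ equals $\lambda^d\nu_k/n$ there. Let $f^i_{\lambda,n-1}$ be the histogram computed without $x_i$. The cross-validation criterion is
$$L_\lambda=\prod_{i=1}^n f^i_{\lambda,n-1}(x_i)=\prod_{k:\,\nu_k>0}\Big\{\frac{\lambda^d(\nu_k-1)}{n-1}\Big\}^{\nu_k}.\tag{2.1}$$
Thus $L_\lambda\le\lambda^{dn}$, and $L_\lambda=0$ exactly when the grid has a *singleton*, a cell holding one observation. As in Chow, Geman and Wu (1983), fix $0<\pi<1$ and put
$$\Lambda_n=\{\lambda>0:L_\lambda\ge\pi\sup\nolimits_\gamma L_\gamma\},\qquad e_n(\lambda)=\int|f_{\lambda,n}-f|.$$
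We call the cross-validated histogram *consistent* if $\sup_{\lambda\in\Lambda_n}e_n(\lambda)\to0$ a.s.

Chow, Geman and Wu established consistency on the line for bounded densities with compact support, both for histograms and for a class of compactly supported kernels. They also observed that the histogram fails when the gap between the two largest observations diverges. Later work on the role of the tails has mostly concerned kernels. Following the counterexamples of Schuster and Gregory (1981), Broniatowski, Deheuvels and Devroye (1989) showed on the line, under regularity conditions, that the cross-validated kernel estimator is strongly consistent exactly when the sample extremes are strongly stable. Hall (1987) analyzed the interaction between the tails of the kernel and those of the density. For histograms, Hall (1990) studied Kullback-Leibler loss in one dimension. Lugosi and Nobel (1996) gave general sufficient conditions for consistency of data-dependent partitions in $\mathbb R^d$, but these require the cells to shrink, which is the point at issue here.

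The counterexamples just mentioned come from observations that stay far from the rest. Standard normal samples have no such observations: in every dimension their largest nearest-neighbor distance tends to zero in probability (see Penrose, 1998). The failure described below has a different cause, and we know of no earlier account of it.

**3. Some heuristics on the number of singletons.** The proofs do not rely on this section, but it explains the form of the results. Suppose that $-x\cdot\nabla\log f(x)$ is of order $\psi(|x|)$. Singletons come from cells with probability near $1/n$. These lie at a distance $R$ from the origin, where $\psi(R)\asymp\log n$. The density there changes by a constant factor across a shell of thickness $R/\psi(R)$, whose volume is of order $R^d/\psi(R)$. We therefore expect about $\lambda^dR^d/\psi(R)$ singletons, and the chance of having none should be exponentially small in this number.

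Cross-validation searches over $\lambda$, and so has many chances. The number of effectively different grids is a power of $R$. We should thus expect arbitrarily fine grids without singletons precisely when
$$R^d/\psi(R)=o(\log R).$$
For a normal density the left side is $R^{d-2}$, which places the change between dimensions two and three.

This reasoning has two gaps. Different grids use the same data, so their chances need not be independent. Also, the shell may be far thinner than a cell, so its volume need not reflect the number of lattice points in it. We deal with the first by selecting grids whose relevant cells are disjoint. The second requires some number theory.

**4. Two results on the limits of consistency.** (a) *Normal densities.* Recall that the $L_1$ distance between two densities is at most 2.

THEOREM 1. *Let $f$ be a nondegenerate normal density on $\mathbb R^d$.*

(i) *If $d\le2$, the cross-validated histogram is consistent.*

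(ii) *If $d\ge3$ and $f$ is $N(0,\sigma^2I)$, there are constants $0<c<C$ such that, almost surely, for all large $n$,*
$$c(\log\log n)^{1/2}\le1/\lambda\le C(\log\log n)^{1/2}\quad\text{for all }\lambda\in\Lambda_n.$$
*Moreover $\inf_{\lambda\in\Lambda_n}e_n(\lambda)\to2$ a.s.*

(iii) *If $d\ge6$, then for every mean and covariance, $\sup\Lambda_n\to0$ and $\inf_{\lambda\in\Lambda_n}e_n(\lambda)\to2$ a.s.*

(iv) *If $d\ge2$, then for every mean and covariance there is $c>0$ such that, almost surely, for all large $n$,*
$$\inf_{\lambda\in\Lambda_n}e_n(\lambda)\ge c(\log n)^{-1/6}(\log\log n)^{-1/3}.$$

REMARKS.

1. By (iv), convergence in the plane is at best logarithmic. A suitable deterministic bin width gives error of order $n^{-1/4}$ there.

2. Parts (iii) and (iv) remain true if the origin of the grid is cross-validated together with $\lambda$. Their proofs produce singletons in all translates of the grid simultaneously.

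3. We do not decide consistency for arbitrary mean and covariance when $d=3,4,5$, nor the exact rate when $d=2$.

(b) *The critical rate of decay.* Let $\psi:[1,\infty)\to(0,\infty)$ be continuous and regularly varying with index $p>0$, and put $g(r)=\int_1^r\psi(t)\,dt/t$. Let $\mathcal F(\psi)$ be the class of positive continuous densities $f$ for which there are $c_1,c_2>0$ such that, for all large $|x|$, the following derivative exists and satisfies
$$c_1\psi(|x|)\le-\frac{d}{dt}\log f(tx)\Big|_{t=1}\le c_2\psi(|x|).\tag{4.1}$$
Every nondegenerate normal density belongs to $\mathcal F(r^2)$. Writing $x^{(i)}$ for the coordinates of $x$, define
$$\alpha=(1,2^{1/d},\dots,2^{(d-1)/d}),\qquad\|x\|_\alpha=\sum_{i=1}^d\alpha_i|x^{(i)}|.$$

THEOREM 2. *Let $d\ge2$.*

(i) *If $\psi(r)\log r/r^d\to\infty$, the cross-validated histogram is consistent for every $f\in\mathcal F(\psi)$.*

(ii) *Otherwise, let $f$ be a positive continuous density proportional to $\exp\{-g(\|x\|_\alpha)\}$ outside a compact set. Then $f\in\mathcal F(\psi)$, and there are $\varepsilon>0$ and a deterministic sequence $n_j\to\infty$ such that*
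$$\liminf_{j\to\infty}\ \inf_{\lambda\in\Lambda_{n_j}}e_{n_j}(\lambda)\ge\varepsilon\quad\text{a.s.}$$
*If $\psi(r)\log r/r^d\to0$, then for this $f$, $\inf_{\lambda\in\Lambda_n}e_n(\lambda)\to2$ a.s.*

REMARKS.

1. For $d\ge2$, densities proportional to $\exp(-\|x\|^p)$ are consistently estimated for every norm $\|\cdot\|$ if and only if $p\ge d$. No fixed exponent suffices in all dimensions.

2. The boundary lies at tails of the form $\exp(-|x|^d/\log|x|)$, and the boundary class itself contains a counterexample. The threshold is the same for almost sure convergence and for convergence in probability.

**5. Proofs.** We begin with some conventions. The letters $c,C$ denote positive constants that may change from line to line. Write $N=2^s$, and call $N\le n<2N$ the $s$th *block*. "Eventually" means almost surely, for all large $s$ and all $n$ in the $s$th block. The probability space is taken to be complete. The *grid $(\lambda,a)$*, for $a\in[0,1)^d$, has cells $h(k+a+[0,1)^d)$. Unless $a$ is mentioned, it is zero. A cell $E$ is *$b$-critical* if $1/b\le N\mu(E)\le b$.

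We use the standard properties of regular variation (Bingham, Goldie and Teugels, 1987), in particular $g\sim\psi/p$. Set $g=0$ on $[0,1]$. Integrating (4.1) along rays gives, for $f\in\mathcal F(\psi)$,
$$c_1g(|x|)-C\le-\log f(x)\le c_2g(|x|)+C,\qquad\mu(|x|>r)\le Ce^{-c_1g(r)/2}.\tag{5.1}$$
Define $R=R_s$ by $g(R)=\log N$. Then $\psi(R)\asymp s$ and $\log R\sim p^{-1}\log s$. For normal densities we take $\psi(r)=r^2$, so that $R^2=2\log N+1$.

All our densities are positive, so eventually each orthant holds two observations, and $L_\lambda>0$ for small $\lambda$. Also $L_\lambda=0$ for large $\lambda$. Hence, eventually, $\Lambda_n$ is nonempty and *no grid with $\lambda\in\Lambda_n$ has a singleton*.

Two elementary bounds convert large bins into large errors. Since $f_{\lambda,n}\le\lambda^d$,
$$e_n(\lambda)\ge2-2\int\min(f,\lambda^d),\tag{5.2}$$
and the right side tends to 2 as $\lambda\to0$. Next, suppose $\partial f/\partial x^{(1)}$ is continuous and nonzero on some closed unit cube. This holds for the densities of Theorems 1 and 2(ii). On a segment of length $\ell$ in that cube, parallel to the first axis, $f$ has $L_1$ distance at least $c\ell^2$ from every constant. A grid cuts a unit segment into at most $\lambda+2$ pieces, so
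$$e_n(\lambda)\ge c/(\lambda+2).\tag{5.3}$$

We will deduce the theorems from four lemmas, whose proofs come afterwards.

LEMMA 1. *Let $d\ge2$ and $f\in\mathcal F(\psi)$. Suppose that, for some $K$,*
$$|\log f(x)-\log f(y)|\le|x|^K|x-y|\quad\text{for large }|x|\text{ and }|x-y|\le1.\tag{5.4}$$
*There is $K_0$, depending only on $f$, and for each $b>1$ there is $M$, such that eventually:*

(i) *every grid $(\lambda,a)$ with $\lambda\ge s^{K_0}$ has a singleton;*

(ii) *every grid $(\lambda,a)$ with $1/s\le\lambda\le s^{K_0}$ and with at least $M\log s$ $b$-critical cells has a singleton.*

LEMMA 2. *Let $d\ge2$, $f\in\mathcal F(\psi)$ and $\psi(r)\log r/r^d\to\infty$. For every nondegenerate compact interval $J\subset(0,\infty)$, eventually some $\lambda\in J$ gives a grid with no singleton.*

LEMMA 3. *Let $d\ge1$ and $f\in\mathcal F(\psi)$. If the conclusion of Lemma 2 holds, the cross-validated histogram is consistent.*

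LEMMA 4. *Let $d\ge2$. For every large $t$ there is $k\in\mathbb Z^d$ with nonnegative coordinates and $|\alpha\cdot k-t|\le Ct^{1-d}$, where $C$ depends only on $d$.*

Theorem 1 also uses two published results on lattice points.

**(A)** There is $\delta\in(0,1)$ such that, for all large $m\equiv1\pmod4$, every point of the unit sphere in $\mathbb R^3$ is within $m^{-\delta}$ of some $k/\sqrt m$ with $k\in\mathbb Z^3$ and $|k|^2=m$. This follows from the quantitative equidistribution theorems of Duke (1988), Duke and Schulze-Pillot (1990) and Golubeva and Fomenko (1990). See Bourgain, Rudnick and Sarnak (2017, Sections 1.5 and 3.2.4).

**(B)** If $Q$ is a positive definite quadratic form on $\mathbb R^m$, $m\ge5$, then
$$\#\{y\in\mathbb Z^m+y_0:Q(y)\le U\}=\operatorname{vol}\{Q\le1\}\,U^{m/2}+O(U^{m/2-1}),$$
uniformly in $y_0\in\mathbb R^m$ and $U\ge1$ (Götze, 2004).

PROOF OF THEOREM 1. Let $f$ have mean $\xi$ and covariance $\Sigma$, and put $Q(z)=z'\Sigma^{-1}z$. Condition (5.4) holds. If all coordinates of $v=\Sigma^{-1}(x-\xi)$ are at least 1, then, uniformly in such $x$ and in $h>0$,
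$$\mu(x+[0,h)^d)=f(x)\int_{[0,h)^d}e^{-v\cdot y-Q(y)/2}\,dy\asymp f(x)\prod_{i=1}^d\min(h,1/v^{(i)}).\tag{5.5}$$
For the upper bound, drop $Q(y)$. For the lower bound, integrate only over $y^{(i)}\le\min(h,1/v^{(i)})$. Throughout this proof, $w=\min(h,1/R)$.

We also use a projection principle: if the sample projected onto some of the coordinates has a singleton, then so does the full sample, at the same bin width.

PART (i). For $d=2$, apply Lemmas 2 and 3. For $d=1$, adjoin an independent standard normal coordinate to each observation. Lemma 2 and the projection principle then give the hypothesis of Lemma 3.

PART (ii). By scaling, assume $\sigma=1$. We first show that eventually every grid with $h^2\le(\delta/8)\log s$ has a singleton. By projection we may take $d=3$, and by Lemma 1(i) we may assume $h\ge s^{-K_0}$.

Let $m$ be the least integer congruent to 1 modulo 4 for which
$$\tau:=Nw^3e^{-h^2m/2}\le\tfrac12.$$
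Then $\tau>\frac12e^{-2h^2}\ge\frac12s^{-\delta/4}$. Also $h^2m=R^2+O(\log s)$, so $h\sqrt m\sim R$ and $m\ge s^{1/2}$ for large $s$.

Consider the spherical cap of radius $\tau/4$ about the unit vector $(\beta,\beta,\tau)$, where $\beta=\{(1-\tau^2)/2\}^{1/2}>1/2$. It contains at least $c\tau^2s^\delta\ge cs^{\delta/2}$ disjoint caps of radius $s^{-\delta/2}$. By (A), each of these contains a point $k/\sqrt m$ with $|k|^2=m$. For any such $k$, the corner $x=hk$ satisfies
$$x^{(1)}\asymp x^{(2)}\asymp R,\qquad x^{(3)}\asymp\tau R\to\infty.$$
The product in (5.5) is therefore of order $w^3/\tau$. Indeed, if $h\le1$ then $\tau\asymp1$ and each factor is of order $w$, while if $h>1$ then $w=1/R$ and the factors are $1/x^{(i)}$. Hence $N\mu(C_{k,\lambda})\asymp1$, uniformly. Each grid in question thus has at least $cs^{\delta/2}$ $b$-critical cells for a fixed $b$, and Lemma 1(ii) applies. Since $\log s\sim\log\log n$, this proves the lower bound on $1/\lambda$. By (5.2) the error tends to 2.

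For the upper bound, return to general $d\ge3$ and set
$$u=\log N-(d+1)\log s,\qquad m=\Big\lfloor\frac{u}{(2d+4)\log s}\Big\rfloor,\qquad h^2=\frac{2u}m.$$
Then $h^2\asymp\log s$ and $h^2/2\ge(2d+4)\log s$. The point of a closed cell nearest the origin is a vertex $hk$, with $k\in\mathbb Z^d$.

If $|k|^2\le m$, then $f\ge ce^{-u}$ on a subcube of side $1/R$ at that vertex. The cell then has probability at least $cs/N$. There are $O(s^{d/2})$ such cells, so the probability that one of them holds fewer than two of $x_1,\dots,x_N$ is summable in $s$. Because $|k|^2$ is an integer, all other cells lie in the region
$$|x|^2/2\ge u+h^2/2\ge\log N+(d+3)\log s.$$
The probability that one of $x_1,\dots,x_{2N}$ falls there is $O(s^{d/2-1}s^{-d-3})$, which is also summable. So eventually the grid with parameter $\gamma=1/h$ has no singleton.

For this grid put $\hat p_k=\nu_k/n$. In every occupied cell, $(\nu_k-1)/(n-1)\ge\hat p_k/2$. Comparing $\hat p$ with the probability distribution proportional to $e^{-|k|}$, Jensen's inequality gives
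$$\sum_k\hat p_k\log\hat p_k\ge-C-\sum_k\hat p_k|k|\ge-C-\sqrt d-\frac\gamma n\sum_{i=1}^n|x_i|.$$
Thus eventually $L_\gamma\ge(c\gamma)^{dn}$. If $\lambda\in\Lambda_n$, then $\lambda^{dn}\ge L_\lambda\ge\pi L_\gamma$, and so $\lambda\ge c\gamma$.

PART (iii). Fix $h_0$, and consider any grid $(\lambda,a)$ with $s^{-K_0}\le h\le h_0$. We look for critical cells near the point where a level surface of $f$ has outward normal $\mathbf 1=(1,\dots,1)$. The construction up to (5.6) is valid for all $d\ge2$.

Put $q=1/(\mathbf 1'\Sigma\mathbf 1)$ and $z_0=q\Sigma\mathbf 1$. Each $z\in\mathbb R^d$ can be written as $z=tz_0+y$, with $t=\mathbf 1\cdot z$ and $\mathbf 1\cdot y=0$. Then
$$Q(z)=qt^2+Q(y),\qquad\Sigma^{-1}z=qt\mathbf 1+\Sigma^{-1}y.$$
The lower corners of the cells are the points $\xi+hz$, with $z$ in a translate of $\mathbb Z^d$. Here $t$ runs through a translate of $\mathbb Z$. For each $t$, the vector $y$ runs through a translate of the fixed lattice $\Gamma=\{k\in\mathbb Z^d:\mathbf 1\cdot k=0\}$, which has rank $d-1$.

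Choose $\varepsilon>0$ so small that, when $t>0$ and $Q(y)\le4\varepsilon t^2$, all coordinates of $\Sigma^{-1}z$ lie in $[qt/2,2qt]$. Define $T$ by $Nw^de^{-h^2T/2}=1$. Then $T\sim\lambda^2R^2$, uniformly in our range of $h$. Suppose that, for some constant $C_0$,
$$t>0,\qquad Q(y)\le4\varepsilon t^2,\qquad T\le qt^2+Q(y)\le T+C_0\lambda^2.\tag{5.6}$$
Then $ht\asymp R$, and (5.5) shows that the cell with corner $\xi+hz$ is $b$-critical for large $s$, with $b$ depending only on $f$ and $C_0$.

Now let $d\ge6$. Applying (B) in a basis of $\Gamma$, we find a constant $\Delta$ such that, for all large $U$, every translate of $\Gamma$ within its hyperplane has at least $U^{3/2}$ points with $U<Q(y)\le U+\Delta$. Choose an available $t$ within 1 of $\{T/(q+\varepsilon)\}^{1/2}$, and take $U=T-qt^2$. Then $U\sim\varepsilon t^2\ge cs$. We obtain at least $cs^{3/2}$ solutions of (5.6), with $C_0=\Delta h_0^2$.

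By Lemma 1, eventually every grid $(\lambda,a)$ with $h\le h_0$ has a singleton. Since $h_0$ is arbitrary, $\sup\Lambda_n\to0$, and (5.2) finishes the proof.

PART (iv). By (5.3), it is enough to show that eventually every grid with $\lambda^3\ge CR\log s$ has a singleton. By projection and Lemma 1(i), assume $d=2$ and $1\le\lambda\le s^{K_0}$. We use the greedy argument of Bambah and Chowla (1947).

Take $C_0=1$ in (5.6). This fixes $b$, and hence $M$. Put $m=\lceil M\log s\rceil$. For each of the $m$ largest available values of $t$ below $(T/q)^{1/2}$,
$$0\le U:=T-qt^2\le Cm\sqrt T.$$
For fixed $t$ we can write $Q(y)=\eta^2$, where $\eta$ runs through an arithmetic progression whose step depends only on $\Sigma$. The least $\eta\ge\sqrt U$ satisfies
$$0\le\eta^2-U\le Cm^{1/2}T^{1/4}\le C(m\lambda R)^{1/2},$$
and also $\eta^2=o(t^2)$. The right side of the display is at most $\lambda^2$ when $\lambda^3\ge CR\log s$ with $C$ large. We then have $m$ solutions of (5.6), and Lemma 1(ii) applies. ∎

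PROOF OF THEOREM 2. Part (i) follows from Lemmas 2 and 3.

In part (ii), the middle term of (4.1) equals $\psi(\|x\|_\alpha)\asymp\psi(|x|)$, so $f\in\mathcal F(\psi)$. Condition (5.4) holds because $g'(r)=\psi(r)/r$ grows at most polynomially.

Fix $h_0$, and let $s^{-K_0}\le h\le h_0$. If $k$ has nonnegative coordinates and $t=h\alpha\cdot k$ is large, then
$$N\mu(C_{k,\lambda})=G(t):=c_fN\int_{[0,h)^d}\exp\{-g(t+\alpha\cdot y)\}\,dy,$$
where $c_f$ is the constant of proportionality in $f$. By regular variation,
$$G(R/2)=N^{1-2^{-p}+o(1)},\qquad G(2R)=N^{1-2^p+o(1)},$$
uniformly in $h$. So $G(t_0)=1$ for some $t_0\in[R/2,2R]$.

On $[R/2,3R]$ we have $g'\le C\psi(R)/R$. Therefore, for large $s$, $1/b\le G\le1$ on $[t_0,t_0+R/\psi(R)]$, where $b$ does not depend on $h_0$. By Lemma 4, the number of $k$ with nonnegative coordinates and
$$\lambda t_0\le\alpha\cdot k\le\lambda t_0+\lambda R/\psi(R)$$
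is at least $c(\lambda R)^d/\psi(R)-1$. Each gives a $b$-critical cell. Since $\log s\asymp\log R$, Lemma 1 shows that eventually
$$\sup\Lambda_n\le\max\Big\{\frac1{h_0},\ C\Big(\frac{\psi(R)\log R}{R^d}\Big)^{1/d}\Big\}.\tag{5.7}$$

If $\psi(r)\log r/r^d\to0$, then $\sup\Lambda_n\to0$, and we apply (5.2). In general, the hypothesis of (ii) says that this regularly varying function has finite lower limit. Because $R_{s+1}/R_s\to1$, it is bounded along a deterministic subsequence of the $R_s$. Along the corresponding blocks, (5.7) and (5.3) bound the error away from zero. ∎

It remains to prove the lemmas. We use the standard device of Poissonization. Let $\Pi$ be a unit-rate Poisson process independent of the observations. Call $x_1,\dots,x_{\Pi(N/2)}$ the *early sample* and $x_1,\dots,x_{\Pi(3N)}$ the *late sample*. Eventually $x_1,\dots,x_n$ contains the first and is contained in the second. The restrictions of this pair of samples to disjoint sets are independent.

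For sets $A\subset B$, say that $(A,B)$ is *lone* if the late sample has exactly one point in $B$, and that point lies in $A$ and belongs to the early sample. This has probability $\frac12N\mu(A)e^{-3N\mu(B)}$. Suppose we have $m$ pairs with disjoint sets $B$, each satisfying $N\mu(A)\ge1/b$ and $N\mu(B)\le b$. Then
$$P(\text{none of the pairs is lone})\le\exp\{-me^{-3b}/(2b)\}.\tag{5.8}$$

PROOF OF LEMMA 1. PART (i). Put $K_0=2+2K/p$ and $\rho=s^{1-K_0}$. For large $s$ and each unit vector $u$, continuity gives $r_u$ with $N\rho^df(r_uu)=1$. By (5.1), $r_u\to\infty$ uniformly in $u$, and $r_u\le s^{2/p}$. By (5.4), $\log f$ varies by $o(1)$ on the ball of radius $2\rho$ about $r_uu$.

Since $d\ge2$, we can choose at least $cs$ unit vectors at mutual distances exceeding $4\rho$. About each resulting point $r_uu$, take the balls $A$ and $B$ of radii $\rho$ and $2\rho$. The balls $B$ are disjoint, and $N\mu(A)\asymp N\mu(B)\asymp1$. By (5.8) and the Borel-Cantelli lemma, eventually some observation is at distance at least $\rho$ from all the others. It is alone in its cell whenever $\sqrt d/\lambda<\rho$, and in particular when $\lambda\ge s^{K_0}$.

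PART (ii). The exponents $K_1,\dots,K_4$ below depend only on $f$. We have $s^{-K_0}\le h\le s$. A cell meeting a fixed ball has probability at least $cs^{-dK_0}$, so for large $s$ the $b$-critical cells avoid that ball. By (5.1), they all lie in $|x|\le s^{K_1}$ for some $K_1$.

Let $\eta=s^{-K_2}$, with $K_2>\max(K_0,KK_1)$. For a $b$-critical cell $E$, let $A$ and $B$ be the concentric cubes of sides $h-2\eta$ and $h+2\eta$. The dilations taking $E$ to $A$ and to $B$ have Jacobians $1+o(1)$, and move points by at most $\sqrt d\,\eta$. By (5.4), $\mu(A)$ and $\mu(B)$ are both $(1+o(1))\mu(E)$.

Divide the set of parameters $(h,a)$ into boxes of side at most $s^{-K_3}$. The index $k$ of a $b$-critical cell is bounded by a fixed power of $s$. Hence, for $K_3$ large, its faces move by less than $\eta$ as $(h,a)$ varies in one box. For every grid in that box, the cell with index $k$ then contains $A$ and is contained in $B$. The number of boxes is at most $s^{K_4}$.

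In each box that contains a grid with at least $M\log s$ $b$-critical cells, fix one such grid. At least $2^{-d}M\log s$ of these cells have indices congruent to one another modulo 2, and their cubes $B$ are disjoint. If one of the corresponding pairs is lone, every grid in the box has a singleton, for every sample lying between the early and late samples. By (5.8), the probability that this fails for some box is at most
$$s^{K_4}\exp\{-2^{-d}M(\log s)\,e^{-6b}/(4b)\}.$$
This is summable when $M$ is large. ∎

PROOF OF LEMMA 2. Put $t_k(\lambda)=N\mu(C_{k,\lambda})$. By (5.1) and regular variation, there are $0<a_1<a_2$ such that, for large $s$ and all $\lambda\in J$,
$$t_k(\lambda)\ge N^{1/2}\ \text{ if }|k|<a_1R,\qquad\sum_{|k|>a_2R}t_k(\lambda)\le1/N.\tag{5.9}$$
Let $I=\{k:a_1R\le|k|\le a_2R\}$, a set of $O(R^d)$ indices. We have
$$t_k(\lambda)=N\lambda^{-d}\int_{k+[0,1)^d}f(y/\lambda)\,dy.$$
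For $k\in I$ and $\lambda<\lambda'$ in $J$, condition (4.1) therefore gives
$$t_k(\lambda')/t_k(\lambda)\ge(\lambda'/\lambda)^{c\psi(R)}.$$
Let $\omega$ be the probability measure on $J$ proportional to $d\lambda/\lambda$. It follows that, for every measurable $\phi\ge0$,
$$\int_J\phi(t_k(\lambda))\,\omega(d\lambda)\le\frac C{\psi(R)}\int_0^\infty\phi(t)\,\frac{dt}t,\qquad k\in I.\tag{5.10}$$

Call a cell *safe* if it holds no point of the late sample, or at least two points of the early sample. It suffices to find a grid all of whose cells are safe. A cell with $t_k(\lambda)=t$ is safe with probability
$$e^{-3t}+1-(1+t/2)e^{-t/2}=:e^{-\phi_0(t)}.$$
The function $\phi_0$ is continuous, and $0\le\phi_0(t)\le\min(3t,Ce^{-t/4})$. Hence $\int_0^\infty\phi_0(t)\,dt/t<\infty$.

Put $D=d+1+4p$. Call $C_{k,\lambda}$ *doubtful* if $k\in I$ and $R^{-D}\le t_k(\lambda)\le R$. This property does not depend on the sample. By (5.10), each index is doubtful on a set of $\lambda$ of $\omega$-measure $O(\log R/\psi(R))$.

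Let $V(\lambda)$ be the number of doubtful cells, and let $W(\lambda)=\sum_{k\in I}\phi_0(t_k(\lambda))$. The hypothesis says that $R^d/\psi(R)=o(\log R)$. So
$$\int W\,d\omega=o(\log R),\qquad\int V\,d\omega=o(\log^2R).$$
By Markov's inequality, the set
$$J_s=\{\lambda\in J:W(\lambda)\le\tfrac14\log R,\ V(\lambda)\le\log^2R\}$$
has $\omega(J_s)\to1$.

Next we select $m=\lfloor R^{1/2}\rfloor$ values in $J_s$ whose doubtful cells are all disjoint. Let $E$ be a doubtful cell of one grid, and let $x\in E$. If $C_{k,\lambda}$ meets $E$ for some $\lambda\in J$, then $k$ is within a bounded distance of the segment $\{\lambda x:\lambda\in J\}$. There are $O(R)$ such indices. Thus the set of $\lambda$ having a doubtful cell that meets $E$ has measure
$$O(R\log R/\psi(R))=O(R^{1-d}\log^2R)=O(R^{-1}\log^2R).$$
Any $m$ or fewer choices from $J_s$ therefore exclude a set of measure $O(R^{-1/2}\log^4R)$. For large $s$ we can choose $\lambda_1,\dots,\lambda_m$ one after another.

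The $m$ events "all doubtful cells of the grid $\lambda_j$ are safe" are independent. Each has probability at least $e^{-W(\lambda_j)}\ge R^{-1/4}$. The probability that none occurs is at most $\exp(-mR^{-1/4})$. By (5.9), the probability that one of these grids has an unsafe cell which is not doubtful is at most
$$Cm\{R^{d-D}+R^de^{-R/4}+1/N\}.$$
Both bounds are summable in $s$, since $R=s^{1/p+o(1)}$. The Borel-Cantelli lemma completes the proof. ∎

PROOF OF LEMMA 3. We follow the plan of Chow, Geman and Wu: bound $\Lambda_n$ below, bound it above, and prove convergence uniformly between the bounds. Write $p_k=\mu(C_{k,\lambda})$ and $\hat p_k=\nu_k/n$. Let $f_\lambda=\lambda^dp_k$ on $C_{k,\lambda}$. As $\lambda\to\infty$, $f_\lambda\to f$ pointwise, and hence in $L_1$.

*Step 1: $\inf\Lambda_n\to\infty$ a.s.* Define
$$H(\lambda)=\int f\log f_\lambda=d\log\lambda+\sum_kp_k\log p_k,\qquad H_\infty=\int f\log f.$$
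By (5.1), $H_\infty$ is finite and the series converges uniformly on compact subsets of $(0,\infty)$. So $H$ is continuous. A continuous density cannot be constant on every cell, so $H(\lambda)<H_\infty$ by Jensen's inequality. For $\lambda\ge1$, (5.1) gives $\log f_\lambda(x)\ge-C(1+|x|)^{2p}$. Fatou's lemma then shows that $H(\lambda)\to H_\infty$ as $\lambda\to\infty$.

Restrict $\lambda$ to a compact subset of $(0,\infty)$. By (5.1), eventually all occupied cells have $|k|\le(\log n)^C$. By the Vapnik-Chervonenkis inequality for cubes, eventually $|\hat p_k-p_k|\le n^{-1/3}$ for all $k$ and $\lambda$. Hence
$$\sum_k\hat p_k\log\hat p_k-\sum_kp_k\log p_k\to0$$
uniformly. Since $|\nu\log(1-1/\nu)|\le2\log2$ for $\nu\ge2$, (2.1) gives
$$n^{-1}\log L_\lambda-H(\lambda)\to0\quad\text{a.s.},\tag{5.11}$$
uniformly over those $\lambda$ in the compact set for which $L_\lambda>0$.

Fix $\lambda_1$. Since $H(\lambda)\le d\log\lambda$, there is $\varepsilon>0$ with $H\le H_\infty-2\varepsilon$ on $(0,\lambda_1]$. Using $L_\lambda\le\lambda^{dn}$ near zero and (5.11) elsewhere,
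$$\limsup_n\ \sup_{\lambda\le\lambda_1}n^{-1}\log L_\lambda\le H_\infty-2\varepsilon\quad\text{a.s.}$$
Choose an interval $J$ on which $H\ge H_\infty-\varepsilon$. By hypothesis and (5.11),
$$\liminf_n\ \sup_{\lambda\in J}n^{-1}\log L_\lambda\ge H_\infty-\varepsilon\quad\text{a.s.}$$
So eventually $\Lambda_n$ does not meet $(0,\lambda_1]$.

*Step 2: for each $\varepsilon>0$, eventually $\sup\Lambda_n\le(\varepsilon n)^{1/d}$.* Let $\rho=2\sqrt d\,(\varepsilon N)^{-1/d}$. The unit cube contains at least $cN$ disjoint balls of radius $2\rho$, where $c$ depends on $\varepsilon$. On that cube, $f$ is bounded above and away from zero. Apply (5.8) to these balls and the concentric balls of radius $\rho$. Eventually some observation is at distance at least $\rho$ from all the others, and then every grid with $\lambda^d\ge\varepsilon n$ has a singleton.

*Step 3: uniform convergence.* We use the counting argument of Lugosi and Nobel (1996). Fix $\eta>0$ and a cube $S$ with $\mu(S^c)<\eta$, and let $\mu_n$ be the empirical measure. Let $\mathcal A_n$ consist of the intersections of $S$ with unions of cells from a single grid with $1\le\lambda\le(\varepsilon n)^{1/d}$.

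As $\lambda$ crosses this range, a point of $S$ changes cells $O(n)$ times. Each grid has at most $C_S\varepsilon n$ cells meeting $S$. So $\mathcal A_n$ picks out at most $Cn^22^{C_S\varepsilon n}$ subsets of any $n$ points. The Vapnik-Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5) gives
$$P\Big\{\sup_{A\in\mathcal A_n}|\mu_n(A)-\mu(A)|>\eta\Big\}\le Cn^22^{C_S\varepsilon n}e^{-n\eta^2/32}.$$
This is summable for small $\varepsilon$. By Steps 1 and 2, eventually every $\lambda\in\Lambda_n$ satisfies
$$\int|f_{\lambda,n}-f_\lambda|=\sum_k|\hat p_k-p_k|\le2\eta+\mu_n(S^c)+\mu(S^c)\le4\eta.$$
Step 1 also gives $\sup_{\lambda\in\Lambda_n}\int|f_\lambda-f|\to0$ a.s. Since $\eta$ is arbitrary, the lemma follows. ∎

PROOF OF LEMMA 4. This is a case of the classical transference principle (Cassels, 1957, Chapter V), but a direct proof is short. Let $\theta=2^{1/d}$, an algebraic number of degree $d$, and let $m=\lfloor t/(4d^2)\rfloor$. The $(m+1)^d$ numbers $\alpha\cdot k$ with $k\in\{0,\dots,m\}^d$ are distinct and lie in $[0,2dm]$. Taking the two closest, we find $q_0\in\mathbb Z^d$ with $|q_0|_\infty\le m$ such that $\beta=\alpha\cdot q_0$ satisfies
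$$0<|\beta|\le2dm^{1-d}.$$

Since $\theta^d=2$, for $0\le j<d$ we can write $\beta\theta^j=\alpha\cdot q_j$, with $q_j\in\mathbb Z^d$ and $|q_j|_\infty\le2m$. The numbers $\beta\theta^j$ are linearly independent over the rationals. Hence $q_0,\dots,q_{d-1}$ form a basis of $\mathbb R^d$.

Let $y=t\mathbf 1/(\alpha\cdot\mathbf 1)$. Then $\alpha\cdot y=t$, and each coordinate of $y$ is at least $t/(2d)\ge2dm$. Expand $y$ in the basis $(q_j)$, and round each coefficient to a nearest integer. The result is a point $k\in\mathbb Z^d$ with $|k-y|_\infty\le dm$, so its coordinates are nonnegative. Finally,
$$|\alpha\cdot k-t|\le\tfrac12\sum_{j=0}^{d-1}|\beta|\theta^j\le d|\beta|\le Ct^{1-d}.\qquad∎$$
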